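# The Minimum Energy of Over-the-Air PCA with Spiked Gaussian Data: Uncoded Aggregation Is Asymptotically Optimal Among All Feedback Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air principal component analysis (AirPCA), devices superpose uncoded gradients on a noisy multi-access channel, and the server must lead its iterate away from saddle points. We ask whether a better code could avoid the cost of this escape. Consider $K$ devices, each holding $\ell$ samples from $\mathcal N(0,I_D+\theta uu^T)$, and a Gaussian multi-access channel with noise variance $\sigma^2$ and free feedback. Let $\ell$ and $\theta$ be fixed, $D\to\infty$, and $D\log^5D\le K\le e^{\sqrt D}$. We prove that, under a hard per-device energy budget, recovery of $u$ has the sharp threshold

$$\mathcal E^\star=\frac{\sigma^2D^2\log D}{\theta^2\ell K^2}.$$

With budget $\beta\mathcal E^\star$ and $0<\beta<1$, the best squared correlation with $u$ is $D^{\beta-1+o(1)}$. The converse allows nonlinear encoders, reuse of the data, and any number of channel uses and feedback rounds. For $\beta>1$, an uncoded scheme recovers $u$ with at most $3D$ channel uses. The logarithmic cost of leaving the saddle region therefore belongs to the communication problem itself, and uncoded aggregation pays it with the best constant.

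## I. Introduction

Over-the-air aggregation lets a server receive the sum of many local updates in one transmission. Zhang, Zhu, Wang, Lau and Huang [1] applied it to distributed PCA. Their scheme, AirPCA, runs gradient descent on the reconstruction error with uncoded gradients. They identified saddle points as the main obstacle and adapted the transmit power so that channel noise helps the descent to leave them. This raises a question that no analysis of a particular algorithm can settle. How much energy must the devices spend to leave the saddle region, if they may transmit anything at all?

Existing results fix the form of the transmissions. There are guarantees for one-shot analog aggregation [2], for the over-the-air power method [3], and for noisy power iterations with and without momentum [4], [5]. Simchowitz, El Alaoui and Recht [6] proved that PCA needs $\Omega(\log D)$ matrix–vector products, and Kacham and Woodruff [7] gave round lower bounds for adaptive linear measurements. Neither bound applies to devices that quantize, code or otherwise process their samples nonlinearly.

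Converses for unrestricted codes are known for other tasks. These include a scalar Gaussian source, for which Gastpar [8] proved uncoded transmission exactly optimal, mean estimation [9], and convex optimization [10]. To our knowledge, none is known for PCA over a multi-access channel. PCA has a feature that those tasks lack: the value of a transmission grows with what is already known about the answer. A converse must follow this growth from its start, while feedback makes the encoders depend on the very data they encode.

We determine the minimum energy for one principal component in the spiked Gaussian model, with a fixed number of samples per device and at least $D\log^5D$ devices. The contributions are as follows.

- **Converse for All Codes:** With a fraction $\beta<1$ of $\mathcal E^\star$, no code attains squared correlation above $D^{\beta-1+o(1)}$, except with vanishing probability (Theorem 1).

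- **Need for Feedback and Superposition:** Codes without feedback and codes with orthogonal access need more than $\mathcal E^\star$ by a diverging factor (Theorem 2).

- **Energy-Optimal AirPCA:** For $K\le e^{\sqrt D}$, one constant-gain sweep through the coordinates of the AirPCA gradient, together with at most three auxiliary rounds, matches the converse (Theorem 3).

Section II describes the system. Section III states the lower bounds and Section IV the matching scheme. Section V concludes, and the proofs are in the Appendix.

## II. Over-the-Air PCA System

### A. Distributed PCA Problem

Device $k$ stores its samples as the rows of

$$X_k=\sqrt\theta\,\xi_ku^T+W_k\in\mathbb R^{\ell\times D},\tag{1}$$

where all entries of $\xi_k\in\mathbb R^\ell$ and $W_k$ are independent standard normal variables. The data are drawn once and never refreshed. The unit vector $u$ has the uniform law $\nu$ on the sphere. This is equivalent to a worst-case $u$, because the devices can apply a common random rotation.

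The local error is $F_k(w)=\ell^{-1}\|X_k-X_kww^T\|_F^2$. At a unit vector $w$, the gradient uploaded in [1] is

$$\nabla F_k(w)=-\tfrac2\ell(I-ww^T)X_k^TX_kw.\tag{2}$$

The expected error is minimized at $\pm u$, and every unit vector orthogonal to $u$ is a saddle point. The quality of a unit estimate $\hat u$ is its *overlap* $(\hat u\cdot u)^2$. A random guess has overlap of order $1/D$.

**Assumption 1.** The parameters $\theta>0$ and $\ell\ge1$ are fixed, $D\to\infty$, and $K\ge D\log^5D$.

Logarithms are natural. Even centralized PCA is inconsistent unless $K/D\to\infty$ [11], so the condition on $K$ costs only logarithmic factors.

### B. Over-the-Air Aggregation with Arbitrary Codes

**Definition 1 (Code).** A code with $N<\infty$ channel uses consists of measurable real encoders $f_{k,i}$ and a unit-vector estimate $\hat u(y_1,\dots,y_N)$, where

$$y_i=\sum_{k=1}^Kf_{k,i}(X_k,y_1,\dots,y_{i-1})+z_i\tag{3}$$

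and the $z_i$ are independent $\mathcal N(0,\sigma^2)$. The code has *energy* $\mathcal E$ if $\sum_if_{k,i}^2\le\mathcal E$ for every $k$ and all values of the arguments. All maps may also depend on a random seed independent of the data and noise.

As in [1], the downlink is noiseless and free. The channel gains are taken to be one. The budget is a hard limit, like a battery, whereas [1] constrains average power. Within this budget, Definition 1 includes every power-control rule, momentum method, quantizer and channel code.

## III. Energy Analysis for Arbitrary Codes

### A. Energy Needed to Leave the Saddle Region

**Theorem 1 (Converse for All Codes).** Let Assumption 1 hold, and fix $\beta\in(0,1)$ and $\varepsilon>0$. Every sequence of codes with energy $\beta\mathcal E^\star$, whatever its number of channel uses, satisfies

$$\Pr\big[(\hat u\cdot u)^2\ge D^{\beta-1+\varepsilon}\big]\to0 .$$

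*Proof:* See Appendices A–E.

Thus every estimate stays close to the set of saddle points until the budget reaches $(1-o(1))\mathcal E^\star$. The exponent depends on the channel only through $\mathcal E/\sigma^2$. Noise can dislodge an iterate that sits at a saddle point, as observed in [1]. Theorems 1 and 3 show that, below the threshold, more noise nevertheless lowers the best attainable exponent.

The proof shows that information about $u$ grows at most exponentially in the energy spent. It has three main steps.

1. The server is allowed to hear groups of $o(D)$ devices separately. This changes nothing to first order, and a group has too few samples to locate $u$. The second fact controls the effect of data reuse.
2. While little is known about $u$, only the quadratic part of an encoder matters. A first-passage inequality removes the rare outcomes on which much is known.
3. Directions in which the posterior is already large are set aside. The symmetry of quadratic forms then saves a factor of two and gives the exact constant.

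The use of Fisher information for communication constraints follows [9], [12]. Its combination with a logarithmic Sobolev inequality goes back to Efroimovich; see [13].

### B. One-Shot and Orthogonal Transmission

**Theorem 2 (Restricted Codes).** Under Assumption 1, suppose that a code of energy $\mathcal E$ attains overlap at least $1/2$ with probability at least $1/2$. For some $c=c(\theta,\ell)>0$ and all large $D$:

1. if at most one device transmits in each channel use, then $\mathcal E\ge c\sigma^2D/K$;
2. if the encoders do not use feedback, then $\mathcal E\ge c\sigma^2\min\{D/K,\ D^3/(K^2\log D)\}$.

*Proof:* See Appendix F.

These bounds exceed $\mathcal E^\star$ by factors of order $K/(D\log D)$ and $\min\{K/(D\log D),D/\log^2D\}$, respectively.

## IV. Energy-Optimal AirPCA

Let $\mathcal E=\beta\mathcal E^\star$, fix $\eta\in(0,1/10)$, and put

$$J=\Big\lfloor\frac{(1-8\eta)\beta\log D}{\eta}\Big\rfloor,\qquad d_0=\Big\lfloor\frac{D-1}{J+1}\Big\rfloor,\qquad\lambda=(\log D)^{1/4}.$$

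Choose disjoint blocks $I_0,\dots,I_J\subset\{2,\dots,D\}$ of size $d_0$. Write $x_I$ for $x$ with the coordinates outside $I$ set to zero. Sending $x_I$ takes $|I|$ channel uses.

Reserve three sets of $K'=\lfloor\eta K\rfloor$ devices. The other devices, called *main*, hold $L=\ell(K-3K')$ samples and use the gain $\gamma=\sigma D\sqrt\eta/(\theta L\sqrt{d_0})$.

**Probe$(v,I)$.** Take an unused reserve set and let $\gamma'=\sqrt{\mathcal E/(2\lambda|I|)}$. A device with first sample $x$ sends $\gamma'(x\cdot v)x_I$ if $(x\cdot v)^2\le\lambda$, and is silent otherwise. From the received vector $y$, the server forms $r=y/(\gamma'K')-v_I$ and returns $r/|r|$.

**Algorithm 1 (Single-Sweep AirPCA).**

1. Set $v_0=\mathrm{Probe}(e_1,I_0)$.
2. For $j=1,\dots,J$, broadcast $v_{j-1}$. Main device $k$ sends $\gamma(X_k^TX_kv_{j-1})_{I_j}$, provided that $\sum_{l<j}|X_kv_l|^2\le(1+\eta)\ell J$. From the received vector $y_j$, set
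$$w_j=y_j/|y_j|,\qquad v_j=(v_{j-1}+\sqrt\eta\,w_j)/\sqrt{1+\eta}.$$
3. If $\beta\le1$, output $v_J$. Otherwise apply $\mathrm{Probe}(\cdot,\{1,\dots,D\})$ twice, starting from $v_J$, and output the result.

A device skips any transmission that would exceed its budget. Since $v_{j-1}$ vanishes on $I_j$, the signal in step 2 is a fixed multiple of one block of the gradient (2).

**Theorem 3 (Achievability).** Let Assumption 1 hold, with $K\le e^{\sqrt D}$. Fix $\beta,\varepsilon>0$ and take $\eta$ sufficiently small. Algorithm 1 has energy $\beta\mathcal E^\star$ and uses at most $3D$ channel uses and $O(\log D)$ broadcasts.

1. If $\beta\le1$, its overlap is at least $D^{\beta-1-\varepsilon}$ with probability tending to one.
2. If $\beta>1$, its overlap tends to one in probability.

*Proof:* See Appendix G.

The minimum energy is thus attained with the uplink latency of three gradient uploads. The sweep needs neither region detection nor an adaptive gain.

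## V. Concluding Remarks

For spiked Gaussian data spread over many devices, we have found the minimum energy of over-the-air PCA among all feedback codes, including its leading constant. We have also found the best overlap exponent at every smaller budget. The results concern one principal component, equal channel gains and hard energy budgets. Several components, fading, and local sample sizes that grow with $D$ remain open.

## Appendix

Throughout, $\sigma=1$ and $D$ is large. The constants $c,C>0$ do not depend on $D$, $K$ or the code.

We use standard Gaussian norm bounds and the Hanson–Wright inequality [14]. We also use the Bakry–Émery criterion [15]. It states that if $\pi\propto e^{-V}\nu$ and the spherical Hessian satisfies $(D-2)I+\mathrm{Hess}\,V\succeq\kappa I$ with $\kappa>0$, then

$$\mathrm{Ent}_\pi(F^2)\le\frac2\kappa\int|\nabla F|^2d\pi .$$

Moreover, a 1-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-\kappa t^2/2}$.

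### A. Reduction to a Grouped Channel

Fix the seed, so that the code is deterministic. Split the devices into $G=\lceil K/n\rceil$ groups of size at most $n=\lfloor D/\log D\rfloor$. Replace channel use $i$ by $G$ consecutive unit time intervals, one for each group. Let $\phi_{k,t}(\cdot)=\sqrt G f_{k,i}(\cdot,y_1,\dots,y_{i-1})$ during the interval of the group of $k$, and $\phi_{k,t}=0$ otherwise. The server observes

$$dY_t=\sum_k\phi_{k,t}(X_k)\,dt+dB_t,\qquad0\le t\le NG,$$

where $B$ is a Brownian motion. The $G$ increments of $Y$ in channel use $i$, summed and divided by $\sqrt G$, reproduce (3). It therefore suffices to bound estimates based on $Y$. For every $x$ and every path,

$$\int\phi_{k,t}(x)^2dt\le\epsilon:=G\mathcal E.\tag{4}$$

In the setting of Theorem 1, $\epsilon\le C\log^{-3}D$ and $nK\epsilon\le CD^2\log D$.

Let $P_u$ be the law (1), and let $P_0$ be the law with $\theta=0$. Write $P_uh$ for an integral, $\|h\|_u$ for the $L^2(P_u)$ norm, and $\|h\|$ for the $L^2(P_0)$ norm. The spherical gradient of $P_uh$ is

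$$\mathcal T_uh=P_u(s_uh),\qquad s_u(X)=\tfrac\theta{1+\theta}(I-uu^T)X^TXu .$$

Since $s_u$ has mean zero and covariance at most $CI$, we have $|\mathcal T_uh|\le C\|h\|_u$.

Let $\mathcal Y_t$ be the filtration of $Y$. We measure time by the $\mathcal Y$-adapted clock

$$\tau_t=\frac{\ell\theta^2n}{D^2}\sum_k\int_0^t\|\phi_{k,s}\|^2ds\ \le\ (1+o(1))\beta\log D.\tag{5}$$

Let $X_g$ be the stacked data of group $g$, and let $\Phi^g=\sum_{k\in g}\phi_k(X_k)$. Given the data, the density of $Y$ relative to Wiener measure is $\prod_g\Lambda^g_t$, where

$$\Lambda_t^g=\exp\Big(\int_0^t\Phi^g\,dY-\frac12\int_0^t(\Phi^g)^2ds\Big).$$

Hence the groups are independent given $(u,\mathcal Y_t)$, and the posterior of a group changes only during its own intervals. Let $\lambda^g_t(v)$ be the integral of $\Lambda^g_t$ over $X_g$ when the spike is $v$. The posterior density of $u$ relative to $\nu$ is

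$$\rho_t(v)=\prod_g\lambda_t^g(v)\big/\bar\lambda_t ,$$

where $\bar\lambda_t$ normalizes. It is smooth in $v$, and it and its gradient are jointly continuous in $(t,v)$. Define

$$\iota_t=\log\rho_t(u),\quad M_t=\max_{s\le t}\iota_s,\quad T_p=\inf\{t:\iota_t\ge p\},$$

$$S_t=\nabla\log\rho_t(u)=\sum_k\mathsf E[s_u(X_k)\mid u,\mathcal Y_t].$$

Fix a small $\delta>0$. Put $p_*=D^{1-\delta}$, $\chi(m)=(1-m/p_*)_+^2$ and $\chi_t=\chi(M_t)$. Let $\Theta$ be an independent variable with $\Pr(\Theta>m)=\chi(m)$, and let $T=T_\Theta$. Given everything except $\Theta$, the event $\{T>t\}$ has probability $\chi_t$.

Let $\mathcal G_t$ be generated by $u,\Theta,\mathcal Y_t$, and let $\mathcal F_t$ also include the data. Then $S$ is a square-integrable $\mathcal G$-martingale. Below, $\varsigma\le NG$ always denotes a $\mathcal Y$-stopping time.

### B. Lemma 1 and Its Proof

**Lemma 1 (First Passage).** For $p\ge1$,

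$$\Pr(M_\varsigma\ge p)\le\frac{C\,\mathsf E|S_{\varsigma\wedge T_p}|^2}{Dp}+8e^{-p/2}.$$

*Proof:* Let $\bar{\mathsf E}$ denote expectation over the marginal law of $Y$. Under this law, $\rho_t(v)$ and $\nabla\rho_t(v)$ are martingales for each $v$, and $\rho_t(v)$ is the density of the law of $Y$ given $u=v$. Put $z=e^p$ and $\rho^*=\max_{t\le\varsigma}\rho_t$. Changing measure at the hitting time gives

$$\Pr(M_\varsigma\ge p)=z\,\bar{\mathsf E}\,\nu(\rho^*\ge z).\tag{6}$$

Let $F=(\min(\rho^*,z)-z/2)_+$, a Lipschitz function on the sphere. Wherever $\rho^*$ is differentiable, its gradient is that of $\rho_t$ at a maximizing time. Also, $\nabla F=0$ almost everywhere on $\{\rho^*\ge z\}$. Doob's inequality for $\nabla\rho_t(v)$, stopped when $\rho_t(v)=z$, gives

$$\bar{\mathsf E}\int|\nabla F|^2d\nu\le4z\,\mathsf E|S_{\varsigma\wedge T_p}|^2 .$$

Let $\alpha=\nu(\rho^*\ge z/2)$. Jensen's inequality gives $\mathrm{Ent}_\nu(F^2)\ge\log(1/\alpha)\int F^2d\nu$. On $\{\alpha\le z^{-1/2}\}$ we therefore have

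$$\frac p2\cdot\frac{z^2}4\,\nu(\rho^*\ge z)\le\frac2{D-2}\int|\nabla F|^2d\nu .$$

In (6), this event contributes at most the first term of the lemma.

The complementary event contributes at most $z^{3/2}\bar{\mathsf E}\alpha^2$. Write $\alpha^2$ as an integral over pairs $(v,v')$, and order their hitting times of $z/2$. The point $v$ hits with probability at most $2/z$. Given the history at its hitting time $t$, the point $v'$ hits then or later with probability at most $2\rho_t(v')/z$, which integrates to $2/z$. So $\bar{\mathsf E}\alpha^2\le8/z^2$. ∎

### C. Lemma 2 and Its Proof

For bounded $h$, let $H(h)=P_0[h\,(X^TX-\ell I)]$. This matrix is symmetric. For symmetric $A$, the variance of $\langle A,X^TX\rangle$ under $P_0$ is $2\ell\|A\|_F^2$, so

$$\|H(h)\|_F^2\le2\ell\|h\|^2.\tag{7}$$

Let $P_u^\flat$ be the part of the law (1) on which $|\xi|^2\le100\log D$, and let $\mathcal T_u^\flat h$ be the spherical gradient of $P_u^\flat h$. Put $\theta_0=\theta\,\mathsf E[\xi_1^2;\,|\xi|^2\le100\log D]\le\theta$, where $\xi_1$ is one coordinate of $\xi$.

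**Lemma 2 (One Encoder).** For all $u$ and bounded $h$,

$$(P_u-P_u^\flat)|h|+|\mathcal T_uh-\mathcal T_u^\flat h|\le D^{-5}\|h\|_u,\qquad P_u^\flat|h|+|\mathcal T_u^\flat h|\le D^C\|h\|.\tag{8}$$

Let $\pi$ be a law on the sphere such that, for a fixed $c_0>0$,

$$\pi(|v\cdot u|\ge t)\le2e^{-c_0Dt^2}\quad\text{for all unit }v\text{ and all }t>0.\tag{9}$$

Let $\log D\le p\le2p_*$. Outside a set of $u$ of $\pi$-measure at most $Ce^{-p}$,

$$P_u^\flat|h|\le C\|h\|,\qquad|\mathcal T_u^\flat h|^2\le C\frac pD\|h\|^2,\tag{10}$$

and, if $\pi=\nu$,

$$|\mathcal T_u^\flat h-\theta_0H(h)u|^2\le C\,\frac{D^{-\delta/2}p+1}{D}\|h\|^2.\tag{11}$$

*Proof:* Given $\xi$, the Euclidean score of (1) is $\sqrt\theta\,W^T\xi$. Cauchy–Schwarz and the tail of $|\xi|^2$ give the first bound in (8).

For $u\in\mathbb R^D$, the density of $P_u^\flat$ relative to $P_0$ is

$$L_u=\mathsf E_\xi\big[e^{\sqrt\theta\,\xi^TXu-\theta|\xi|^2|u|^2/2};\ |\xi|^2\le100\log D\big].$$

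With $q=u\cdot u'$, the kernel $P_0(L_uL_{u'})$ is a truncated expectation of $e^{\theta q\,\xi\cdot\xi'}$. It equals $\sum_{j\ge0}b_jq^{2j}$, where term $j$ comes from Hermite degree $2j$. The $b_j$ are nonnegative and are dominated by the coefficients of $(1-\theta^2q^2)^{-\ell/2}$. The sum at $q=2$ is at most $D^{200\theta}$.

The degree-two part of $L_u$ is $\frac{\theta_0}2(|Xu|^2-\ell|u|^2)$. Let $r_u$ be the part of higher degree, with kernel $\psi(q)=\sum_{j\ge2}b_jq^{2j}$. The Euclidean gradient of $P_u^\flat h$ is then

$$\theta_0Hu+Z(u),\qquad Z(u)=P_0(h\nabla_ur_u).$$

Near zero, $|\psi'(q)|\le C|q|^3$ and $|\psi''(q)|\le Cq^2$. On $[-1,1]$, the kernel and these derivatives are at most $D^C$. This proves the second bound in (8).

To bound $Z$ we use the average-correlation argument of statistical query lower bounds [16]. Let $\pi(A)\ge e^{-p}$, let $e(u)$ be a unit vector along $Z(u)$, and draw $u,u'$ independently from $\pi(\cdot\mid A)$. Cauchy–Schwarz in $L^2(P_0)$ gives

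$$(\mathsf E|Z(u)|)^2\le\|h\|^2\,\mathsf E\big[\psi'(q)\,e(u)\cdot e(u')+\psi''(q)(e(u)\cdot u')(e(u')\cdot u)\big].$$

By (9), each of $|q|$, $|e(u)\cdot u'|$ and $|e(u')\cdot u|$ exceeds $C_1\sqrt{p/D}$ with probability at most $2e^{p-c_0C_1^2p}$. For large $C_1$ this outweighs the bound $D^C$. Hence $\mathsf E|Z(u)|\le C_2(p/D)^{3/4}\|h\|$.

The set on which $|Z|$ exceeds this bound must therefore have measure less than $e^{-p}$. The same argument, with the undifferentiated kernel, bounds $P_u^\flat|h|$.

The ratio $|Hu|^2/\|H\|_F^2$ is a convex combination of squares $(v\cdot u)^2$. By (9) and Jensen's inequality for its exponential moment, it is at most $Cp/D$ outside measure $Ce^{-p}$. This proves (10).

Finally, projecting $Hu$ onto the tangent space changes it by $(u^THu)u$. Under $\nu$, write $u$ as a normalized Gaussian vector. Hanson–Wright and $|\operatorname{tr}H|\le\sqrt D\|H\|_F$ give $|u^THu|\le C(D^{-1/2}+p/D)\|H\|_F$ outside measure $Ce^{-p}$. This proves (11). ∎

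**Use under the posterior.** Put $p_t=\lceil M_t+C_*\log D\rceil$. Suppose that, conditionally on some $\sigma$-field, $h$ is known and $u$ has density $e^{\iota'}$ relative to a law satisfying (9). Consider the event that $M_t\le p_*$, $\iota'\le M_t+40\log D$, and $u$ is exceptional for $p=p_t$. Its conditional probability is at most

$$\sum_{p\le2p_*}e^{p-(C_*-40)\log D}\,Ce^{-p}\le CD^{41-C_*}.\tag{12}$$

We fix $C_*$ so that (12), multiplied by the fourth power of the factor $D^C$ in (8), is at most $D^{-10}$.

### D. Lemma 3 and Its Proof

Put $a_{k,t}=\mathcal T_u\phi_{k,t}$, $a_t=\sum_ka_{k,t}$ and $A_t=\int_0^ta_s\,dB_s$. The process $A$ would be the score if every device transmitted its mean signal.

**Lemma 3 (Data Reuse).** The $\mathcal G$-martingale $R_t=S_t-\mathsf E[A_t\mid\mathcal G_t]$ satisfies

$$\mathsf E|R_{NG}|^2\le CnK\epsilon^2\tag{13}$$

for any group size $n$, provided that $\epsilon\le1$. In the setting of Theorem 1,

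$$\frac1D\mathsf E|R_{\varsigma\wedge T}|^2\le\frac C{\log^2D}\,\mathsf E\int_0^\varsigma\chi_tp_t\,d\tau_t+1.\tag{14}$$

*Proof:* **Step 1: one device at a time.** Fix $k$ in group $g$, and write $\phi=\phi_{k,t}$. Given $u$, $\mathcal Y_t$ and all other data, $X_k$ has the law $\mu_t=w_tP_u/P_uw_t$, where

$$w_t(x)=\exp\Big(\int_0^t\phi(x)\,[\phi(X_k)\,ds+dB]-\frac12\int_0^t\phi(x)^2ds\Big).$$

Whenever $\phi\ne0$, the bracket equals $dY-\sum_{j\in g\setminus\{k\}}\phi_j(X_j)\,ds$. Thus the function $w_t$ is determined by $(X_g,\mathcal Y_t)$ and does not involve $u$.

With $c_t=\mathrm{Cov}_{\mu_t}(s_u,\phi)$, Itô's formula gives

$$U_{k,t}:=\mu_ts_u-\int_0^ta_k\,dB=\int_0^t(c-a_k)\,dB+\int_0^tc\,(\phi(X_k)-\mu\phi)\,ds.$$

Expanding the covariance gives

$$c-a_k=\frac{\mathcal T_u((w-1)\phi)-(P_uw-1)\mathcal T_u\phi-(\mu\phi)\,\mathcal T_u(w-1)}{P_uw}.\tag{15}$$

By the tower property, $R=\sum_gR^g$ with $R_t^g=\mathsf E[\sum_{k\in g}U_{k,t}\mid\mathcal G_t]$. Each $R^g$ is a $\mathcal G$-martingale, since each term of $U_k$ is a martingale in a larger filtration.

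The sum inside $R^g$ is a function of $(u,X_g,Y)$. Both this function and the posterior of $X_g$ are constant outside the intervals of group $g$. The $R^g$ therefore move on disjoint time sets and are orthogonal. For any $\mathcal G$-stopping time $t'\le NG$, it follows that

$$\mathsf E|R_{t'}|^2\le2n\sum_k\mathsf E\,\Xi_k,\tag{16}$$

$$\Xi_k=\int_0^{t'}|c-a_k|^2dt+\int_0^{t'}|c|^2dt\int_0^{t'}(\phi(X_k)-\mu\phi)^2dt.$$

**Step 2: a crude bound.** By (4), for each $x$ and conditionally on $u$, the process $\log w_t(x)$ is within $2\epsilon$ of a continuous martingale with quadratic variation at most $\epsilon$. The supremum of its absolute value exceeds $y$ with probability at most $2e^{-y^2/(2\epsilon)}$.

Put $w^*=\sup_t|w_t-1|$ and $\Gamma=P_u\sup_t\max(w_t,1/w_t)^2$. Every fixed moment of $\Gamma$ and of $\|w^*\|_u^2/\epsilon$ is bounded. From (4), (15) and $1/P_uw\le\sqrt\Gamma$,

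$$\int(\mu\phi)^2\le\epsilon\Gamma,\qquad\int|a_k|^2\le C\epsilon,\qquad\int|c-a_k|^2\le C\epsilon\Gamma^2\|w^*\|_u^2 .$$

Hence $(\mathsf E\,\Xi_k^2)^{1/2}\le C\epsilon^2$, which proves (13).

**Step 3: one group cannot locate $u$.** The law of $u$ given $X_g$ is

$$\pi_g(dv)\propto\exp\Big(\frac\theta{2(1+\theta)}|X_gv|^2\Big)\nu(dv).$$

Since $n=o(D)$, we have $\|X_g\|_{\rm op}^2\le(1+o(1))D$ except with probability $D^{-20}$. The Bakry–Émery constant is then at least $D-2-\frac\theta{1+\theta}\|X_g\|_{\rm op}^2\ge cD$. As $\pi_g$ is symmetric, it satisfies (9).

Let $\alpha_t=\prod_{g'\ne g}\lambda_t^{g'}$. Given $(X_g,\mathcal Y_t)$, the density of $u$ relative to $\pi_g$ is $e^{\iota_t^g}=\alpha_t(u)/\pi_g\alpha_t$.

Write $\bar\lambda=\lambda'\lambda''$, where $\lambda'$ collects the multiplicative increments of $\bar\lambda$ on the intervals of group $g$, and $\lambda''$ collects the others. Then

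$$e^{\iota_t^g-\iota_t}=\frac{\lambda'_t\,\alpha_t(u)}{\lambda_t^g(u)\,\alpha_t(u)}\cdot\frac{\Lambda_t^g\,\lambda_t''}{\Lambda_t^g\,\pi_g\alpha_t}.$$

The denominators are the true densities of $Y$ given $u$ and given $X_g$. Each numerator is also a probability density, being a product of positive Wiener martingales that start at one and move on disjoint intervals. So each ratio is a positive mean-one martingale in its own filtration. By the maximal inequality, $\iota_t^g\le\iota_t+40\log D$ for all $t$, except with probability $2D^{-20}$.

**Step 4: the refined bound.** Take $t'=\varsigma\wedge T$ and $\delta_0=C_3/\log D$, with $C_3$ large. Let $\Omega$ be the event that both conclusions of Step 3 hold and that

$$P_u\big[(w^*)^2;\ w^*>\delta_0\big]\le D^{-10}.$$

Since $\epsilon\le C\log^{-3}D$, the tail bound of Step 2 and Markov's inequality give $\Pr(\Omega^c)\le CD^{-20}$. Thus $\mathsf E[\Xi_k;\Omega^c]\le C\epsilon D^{-10}$.

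On $\Omega$ we have

$$|P_uw-1|\le2\delta_0,\qquad|\mu\phi|\le CP_u^\flat|\phi|+CD^{-5}\|\phi\|_u,\qquad\int(\phi(X_k)-\mu\phi)^2\le C\epsilon\le\delta_0^2 .$$

Let $\omega=(w-1)\mathbf 1\{|w-1|\le\delta_0\}$. In (15), replace $w-1$ by $\omega$ and $\mathcal T$ by $\mathcal T^\flat$. By (4), (8) and the definition of $\Omega$, on this event

$$\Xi_k\le C\int_0^{t'}\Big(|\mathcal T_u^\flat(\omega\phi)|^2+\delta_0^2|\mathcal T_u^\flat\phi|^2+(P_u^\flat|\phi|)^2|\mathcal T_u^\flat\omega|^2\Big)dt+C\epsilon D^{-10}.$$

The functions $\omega\phi$, $\phi$ and $\omega$ are known given $(X_g,\mathcal Y_t)$, and $M_t\le p_*$ before $T$. Applying (10) and (12) with $\pi=\pi_g$ yields

$$\mathsf E\,\Xi_k\le C\delta_0^2\,\mathsf E\int_0^\varsigma\chi_t\frac{p_t}D\|\phi_{k,t}\|^2dt+C\epsilon D^{-10}.$$

Substituting into (16) and using (5) proves (14). ∎

### E. Proof of Theorem 1

**Step 1: setting directions aside.** The matrix $\Sigma_t=\mathsf E[\chi_tuu^T\mid\mathcal Y_t]$ is continuous in $t$. Define orthonormal vectors $v_j$ and $\mathcal Y$-stopping times $t_1\le t_2\le\cdots$ as follows, with $t_0=0$. The time $t_j$ is the first $t\ge t_{j-1}$ at which some unit $v\perp v_1,\dots,v_{j-1}$ has $v^T\Sigma_tv\ge(\log D)/D$. The vector $v_j$ is a measurable choice of such a $v$. There are at most $D$ of these times.

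Let $\Pi_t$ project onto $\mathrm{span}\{v_j:t_j\le t\}$, and let $Q_t=I-\Pi_t$. By construction,

$$Q_t\Sigma_tQ_t\preceq\frac{\log D}DI.\tag{17}$$

For $0\le r\le2\log D$, let $\varsigma(r)=\min(\inf\{t:\tau_t\ge r\},NG)$, and define

$$\mathcal M(r)=D\sum_j\mathsf E\big[\chi_{t_j}(v_j\cdot u)^2;\ t_j\le\varsigma(r)\big],\qquad\mathcal J(r)=\frac1D\mathsf E|S_{\varsigma(r)\wedge T}|^2 .$$

Both functions are bounded and nondecreasing. Write $\varsigma=\varsigma(r)$. Since $\chi_t$ is nonincreasing, a change of time gives

$$\mathsf E\int_0^\varsigma D\chi_t|\Pi_tu|^2d\tau_t\le\int_0^r\mathcal M.\tag{18}$$

Conditioning on $\Theta$ gives $\chi(p)\,\mathsf E|S_{\varsigma\wedge T_p}|^2\le D\mathcal J(r)$. Lemma 1 then shows that

$$\chi(p)\Pr(M_\varsigma\ge p)\le C\mathcal J(r)/p+8e^{-p/2},\qquad p\ge1.\tag{19}$$

Since $m\chi(m)\le\int_0^m\chi$, integrating (19) gives $\mathsf E[\chi_\varsigma M_\varsigma]\le C+C\mathcal J(r)\log D$. Hence

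$$\mathsf E\int_0^\varsigma\chi_tp_t\,d\tau_t\le C\log D\int_0^r(\mathcal J+1).\tag{20}$$

**Step 2: integration by parts.** On the sphere, the field $(v\cdot u)(v-(v\cdot u)u)$ has divergence $1-D(v\cdot u)^2$. Integrate it against $\chi_t\rho_t$, viewed as a Lipschitz function of $u$. At $t=t_j$ and $v=v_j$, this gives

$$D\,\mathsf E[\chi_t(v\cdot u)^2\mid\mathcal Y_t]=\mathsf E\big[\chi_t+(v\cdot u)\,v\cdot(\chi_tS_t+\nabla\chi_t)\mid\mathcal Y_t\big].\tag{21}$$

For a process $V$, define the seminorm

$$[V]^2=\sum_j\mathsf E[\chi_{t_j}(v_j\cdot V_{t_j})^2;\ t_j\le\varsigma].$$

Sum (21) over $t_j\le\varsigma$ and take expectations. The three terms on the right are bounded as follows.

- The first is at most $\mathcal M/\log D$, because the left side of (21) is at least $\log D$.
- The second is at most $\sqrt{\mathcal M/D}\,[S]$, by Cauchy–Schwarz.
- For the third, $|\nabla\chi_t|\le2\sqrt{\chi_t}\,S^*/p_*$ with $S^*=\sup_s|S_s|$. Doob's inequality, (4) and (13) give $\mathsf E(S^*)^2\le CnK\epsilon\le CD^2\log D$. There are at most $D$ indices, so this term is at most $CD^\delta\sqrt{\mathcal M\log D}$.

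Consequently,

$$(1-1/\log D)\sqrt{\mathcal M(r)}\le[S]/\sqrt D+CD^\delta\sqrt{\log D}.\tag{22}$$

**Step 3: bounding the score.** Let $V$ be a square-integrable $\mathcal G$- or $\mathcal F$-martingale. Optional stopping and orthonormality give

$$[V]^2\le\sum_j\mathsf E\big[(v_j\cdot V_{\varsigma\wedge T})^2;\ t_j\le\varsigma,\ t_j<T\big]\le\mathsf E|V_{\varsigma\wedge T}|^2.$$

Jensen's inequality gives $[S]\le[A]+[R]$. The integral $\int_0^{t_j}\Pi_ta_t\,dB_t$ lies in the span of $v_1,\dots,v_{j-1}$, so $[A]=[\int Qa\,dB]$.

Write $\langle\!\langle b\rangle\!\rangle^2=D^{-1}\mathsf E\int_0^\varsigma\chi_t|b_t|^2dt$ and $\mathcal R^2=D^{-1}\mathsf E|R_{\varsigma\wedge T}|^2$. Itô's isometry now gives

$$[S]/\sqrt D\le\langle\!\langle Qa\rangle\!\rangle+\mathcal R,\qquad\sqrt{\mathcal J(r)}\le\langle\!\langle a\rangle\!\rangle+\mathcal R.\tag{23}$$

Let $H_t=\sum_kH(\phi_{k,t})$. At most $n$ terms are nonzero, so (5) and (7) give $\theta_0^2\|H_t\|_F^2dt\le2D^2d\tau_t$. Decompose

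$$a_t=\theta_0H_t\Pi_tu+\theta_0H_tQ_tu+b_t .$$

Because $H_t$ is symmetric, $\|Q_tH_t\Pi_t\|_F^2\le\frac12\|H_t\|_F^2$. With (18), this yields

$$\langle\!\langle\theta_0QH\Pi u\rangle\!\rangle^2\le\int_0^r\mathcal M,\qquad\langle\!\langle\theta_0H\Pi u\rangle\!\rangle^2\le2\int_0^r\mathcal M.\tag{24}$$

By (17), $\langle\!\langle\theta_0HQu\rangle\!\rangle^2\le2r\log D$. By (8), (11) and (12) with $\pi=\nu$,

$$\langle\!\langle b\rangle\!\rangle^2\le C\,\mathsf E\int_0^\varsigma\chi_t(D^{-\delta/2}p_t+1)\,d\tau_t+1 .$$

Together with (14) and (20), these bounds give

$$\langle\!\langle\theta_0HQu\rangle\!\rangle^2+\langle\!\langle b\rangle\!\rangle^2+\mathcal R^2\le\frac C{\log D}\int_0^r\mathcal J+C\log^2D.\tag{25}$$

**Step 4: conclusion.** Fix $\eta\in(0,1)$. By (22)–(25), uniformly in $r$,

$$\mathcal M(r)\le(1+\eta)\int_0^r\mathcal M+o(1)\int_0^r\mathcal J+D^{3\delta},$$

$$\mathcal J(r)\le4\int_0^r\mathcal M+o(1)\int_0^r\mathcal J+D^{3\delta}.$$

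Grönwall's inequality gives $\mathcal M(r)+\eta\mathcal J(r)\le2D^{3\delta}e^{(1+5\eta)r}$.

We may assume $\beta+\varepsilon<1$. Take $r=(1+\eta)\beta\log D$, so that $\varsigma(r)=NG$ by (5). For small $\eta$ and $\delta$, we have $\mathcal J(r)\le D^{\beta+\varepsilon/4}$ and $p:=D^{\beta+\varepsilon/2}\le p_*/2$. Then (19) gives $\Pr(M_{NG}\ge p)\to0$. Finally, by the definition of the posterior density,

$$\Pr\big[(\hat u\cdot u)^2\ge D^{\beta-1+\varepsilon},\ \iota_{NG}<p\big]\le e^p\cdot2e^{-cD^{\beta+\varepsilon}}\to0.\qquad∎$$

### F. Proof of Theorem 2

Fix a seed for which the success probability is at least $1/2$. For any fixed estimate, the successful $u$ have $\nu$-measure at most $e^{-cD}$.

*Orthogonal access.* Fano's inequality gives $I(u;y_1,\dots,y_N)\ge c'D$. The received signal energy is at most $K\mathcal E$. Comparing the output with pure noise bounds the mutual information by $K\mathcal E/2$, which proves part 1.

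*No feedback.* We may assume $\mathcal E\le1$. Use Appendix A with a single group, so that $n=K$ and $\epsilon=\mathcal E$. Lemma 1 and (13) remain valid.

The functions $\phi_{k,t}$ are now deterministic. Lemma 2 with $p=C\log D$ gives $\mathsf E\int|a_k|^2dt\le C\mathcal E(\log D)/D$. By (13),

$$\mathsf E|S_N|^2\le CK^2\big(\mathcal E(\log D)/D+\mathcal E^2\big).$$

Success forces $\Pr(M_N\ge cD/2)\ge1/3$. Lemma 1 then gives $\mathsf E|S_N|^2\ge c'D^2$, which proves part 2. ∎

### G. Proof of Theorem 3

Constants may now depend on $\eta$, and "w.h.p." means with probability tending to one. The scheme takes at most $(J+1)d_0+2D\le3D$ channel uses. W.h.p., $|u_{I_j}|^2=(1+o(1))d_0/D$ for all $j$.

**Step 1: energy.** Since $\log K\le\sqrt D=o(d_0)$, w.h.p. every block of every $X_k$ has squared operator norm at most $(1+o(1))d_0$. Likewise, $|x_I|^2\le2|I|$ in every probe, so the reserve devices meet their budget. A main device uses at most

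$$(1+o(1))\gamma^2d_0(1+\eta)\ell J\le(1+o(1))\frac{(1+\eta)(1-8\eta)}{(1-3\eta)^2}\,\mathcal E<\mathcal E .$$

So w.h.p. no transmission is skipped for lack of energy. We analyze the scheme without that safeguard.

**Step 2: probes.** Condition on $u$ and $v$, and let $m=u\cdot v$. Gaussian regression of $x$ on $x\cdot v$ shows that

$$r=(1-\epsilon_1)\theta m\,u_I-\epsilon_1v_I+\zeta,\qquad0\le\epsilon_1\le Ce^{-c\lambda}.\tag{26}$$

Here $\zeta$ is centered and supported on $I$, with covariance at most

$$\Big(\frac C{K'}+\frac1{(\gamma'K')^2}\Big)I_D\preceq\frac{C|I|}{D^2\lambda^3}I_D .$$

In the first probe, $v_I=0$, and w.h.p. $1/\lambda\le Dm^2\le\lambda$. Hence $u\cdot r=(1+o_P(1))\theta md_0/D$ and $|r|=O_P(d_0/(D\lambda^{3/2}))$. It follows that $|u\cdot v_0|\ge\sqrt{\lambda/D}$ w.h.p.

Condition on $u$ and $v_0$, and choose the sign of $u$ so that $u\cdot v_0>0$. Put $w_0=v_0$, $\mu_j=u\cdot w_j$ and $m_j=u\cdot v_j$.

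**Step 3: a Gaussian representation.** We use the conditioning technique of [17]. Stack the main data as $\sqrt\theta\,\xi u^T+W$, and let $W^{(j)}$ consist of the columns of $W$ in $I_j$. Let $b_j\in\mathbb R^L$ stack the vectors $X_kv_{j-1}$, with zeros for silent devices. Then

$$y_j=\gamma\sqrt\theta\,(\xi\cdot b_j)\,u_{I_j}+\gamma W^{(j)T}b_j+z_j,\tag{27}$$

and $W^{(j)}$ is independent of $\xi$ and of the earlier rounds.

Let $\hat b_j$ be a unit vector along $b_j$, and let $\zeta_j$ be auxiliary standard normal variables. Set

$$g_0=Wv_0,\qquad g_j=(I-\hat b_j\hat b_j^T)W^{(j)}w_j+\zeta_j\hat b_j .$$

The vector $y_j$ depends on $W^{(j)}$ only through $W^{(j)T}\hat b_j$. Therefore $\xi,g_0,\dots,g_J$ are independent standard Gaussian vectors. When $b_j\neq0$,

$$W^{(j)}w_j=g_j+\kappa_jb_j,\qquad|\kappa_j|\le\big(|W^{(j)T}\hat b_j|+|\zeta_j|\big)/|b_j|.\tag{28}$$

For device $k$, put $o_{k,j}=\sqrt\theta\,\mu_j\xi_k+g_{k,j}$, and define

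$$s_{k,0}=o_{k,0},\qquad s_{k,j}=\frac{(1+\sqrt\eta\,\kappa_j)s_{k,j-1}+\sqrt\eta\,o_{k,j}}{\sqrt{1+\eta}}.\tag{29}$$

If the device transmits in round $j$, then $s_{k,j}=X_kv_j$. Its part of $b_{j+1}$ is therefore

$$s_{k,j}\,\mathbf 1\Big\{\sum_{l\le j}|s_{k,l}|^2\le(1+\eta)\ell J\Big\}.$$

The vectors $\omega_k=(\xi_k,g_{k,0},\dots,g_{k,J})$ are i.i.d. standard Gaussian in dimension $O(J)$. Consider all functions $f=q_1\mathbf 1\{q_2\le1\}$, where $q_1,q_2$ are quadratic forms and $\|q_1\|_{\rm op}\le C$. Their subgraphs have VC dimension $O(J^2)$, and the envelope $C|\omega|^2$ has $L^2$ norm $O(J)$.

For a VC-subgraph class of dimension $V$ with envelope $F$, the expected supremum of a centered sum of at most $K$ i.i.d. terms is at most $C\sqrt{KV}\|F\|_2$ [18, Theorems 2.6.7 and 2.14.1]. Hence

$$\sup_f\Big|\sum_k\big(f(\omega_k)-\mathsf Ef\big)\Big|=O_P(\sqrt KJ^2)=o_P(K/\sqrt D).\tag{30}$$

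This uniform bound lets us compute sums over devices as if the $\mu_l$ and $\kappa_l$ were deterministic.

**Step 4: growth.** Let $m_*^2=c_*d_0/D$, with $c_*$ small. We show by induction that, w.h.p., in every round $l\ge1$,

$$\mu_l>0,\qquad|\kappa_l|\le C\sqrt{d_0/L},\qquad m_l\ge\min\{(1+\eta)^{(1-\eta)/2}m_{l-1},\ m_*/2\}.\tag{31}$$

Assume (31) up to round $j<J$. The coefficients of $v_l$ in the $w$'s are geometric, and each $|\mu_i|\le|u_{I_i}|$. So $m_l\le C\sqrt{d_0/D}$ for all $l$. With (31), this gives $m_j\ge\sqrt{\lambda/D}$ and $\mu_l\le Cm_j$ for all $l\le j$.

Also, $\sum_l|\kappa_l|=o(1)$. The coefficients of $s_{k,j}$ in the $o_{k,l}$ are therefore $1+o(1)$ times those of $v_j$ in the $w_l$. For fixed parameter values with these properties,

$$\mathsf E\,\xi_k\cdot s_{k,j}=(1+o(1))\ell\sqrt\theta\,m_j,\qquad\mathsf E|s_{k,l}|^2=(1+o(1))\ell\quad(l\le j).$$

The covariance of $(s_{k,0},\dots,s_{k,j})$ has bounded operator norm, because the coefficients are geometric and $\sum_lm_l^2\le C$. By Hanson–Wright, a device is silent with probability at most $e^{-cJ}$.

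Both silence and $s_{k,j}$ are functions of $(o_{k,l})_{l\le j}$. The conditional mean of $\xi_k$ given these variables is centered Gaussian, with coordinate variance at most $\theta\sum_{l\le j}\mu_l^2\le CJm_j^2$. So silence changes the first expectation by at most $C\sqrt J\,m_je^{-cJ/2}=o(m_j)$, and the second by $o(1)$. By (30),

$$\xi\cdot b_{j+1}=(1+o(1))L\sqrt\theta\,m_j,\qquad|b_{j+1}|^2=(1+o(1))L .$$

Given the past, the noise in (27) for round $j+1$ is isotropic Gaussian with variance $1+\gamma^2|b_{j+1}|^2=1+o(1)$. Except with probability $o(1/J)$, the following three bounds hold:

- the squared norm of this noise is $(1+o(1))d_0$;
- its component along $u_{I_{j+1}}$ is $O(\sqrt{\log J})$;
- the numerator in (28) is at most $3\sqrt{d_0}$.

The last gives the bound on $\kappa_{j+1}$. Since $\log J=o(\lambda)$, the first two give

$$u\cdot y_{j+1}=(1+o(1))\sqrt{\eta d_0}\,m_j,\qquad|y_{j+1}|^2=(1+o(1))(d_0+\eta Dm_j^2).$$

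Thus $\mu_{j+1}>0$, and

$$m_{j+1}=\frac{m_j}{\sqrt{1+\eta}}\left(1+\frac{(1+o(1))\,\eta}{\sqrt{1+\eta Dm_j^2/d_0}}\right).$$

If $m_j\le m_*$, the growth factor is at least $(1+\eta)^{(1-\eta)/2}$ for small $c_*$. Otherwise $m_{j+1}\ge m_*/2$. All errors are uniform in $j$, so the induction is complete. W.h.p.,

$$m_J^2\ge c\min\{D^{(1-10\eta)\beta-1},\ 1/\log D\}.$$

For $\beta\le1$ and small $\eta$, this proves part 1.

**Step 5: refinement.** For $\beta>1$, choose $\eta$ with $(1-10\eta)\beta>1$. Then $m_J\ge c\lambda^{-2}$ w.h.p.

With $I=\{1,\dots,D\}$, the noise in (26) satisfies $|\zeta|=O_P(\lambda^{-3/2})$ and $u\cdot\zeta=O_P(D^{-1/2})$. The first of the two final probes therefore returns a vector with $|m|\ge1/\lambda$ w.h.p. In the second, $|r-\theta mu|=O_P(\lambda^{-3/2})=o_P(|m|)$. The overlap thus tends to one in probability. ∎
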